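# Transition Paths and the Weights of Coexisting Stationary Distributions in Discretized McKean–Vlasov SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator of Awadelkarim, Chada and Jasra targets the stationary distribution of a McKean–Vlasov SDE by running Euler particle systems to equilibrium and then refining them. When several stationary distributions coexist, it sees a mixture of them. We ask whether the weights of this mixture can be read off from the model near the distributions being weighted, as they can in continuous time. For nondegenerate models of Curie–Weiss type, with $N$ particles and step $h$, we compute the log-odds up to $o(1+Nh^2)$, with no relation imposed between $N\to\infty$ and $h\to0$. The terms of order $1$ and $Nh$ are local. The term of order $Nh^2$ is not: it contains an explicit integral along the solutions that leave the unstable stationary distributions. Consequently the scheme can discard one of two phases near which the model is exactly mirror symmetric.

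## 1 Introduction

This article concerns McKean–Vlasov stochastic differential equations (MVSDEs) on $\mathbb R^d$ of the form
$$
dX_t=-\nabla\Phi_{m_t}(X_t)\,dt+\sqrt2\,dW_t,\qquad m_t=\mathbb E[g(X_t)],\tag{1.1}
$$
where $g$ is real valued and
$$
\Phi_m(y)=\tfrac12|y|^2+V(y)+G'(m)g(y).
$$
These are the equations of Awadelkarim, Chada and Jasra [1] with $a(y,m)=-\nabla\Phi_m(y)$, $\xi_1(y,y')=g(y')$ and $b=\sqrt2I$. A concave quadratic $G$ gives an interaction of Curie–Weiss type.

The expectation of the estimator in [1] is computed as a double limit. First time tends to infinity in an Euler particle system. Then the number of particles grows and the step shrinks. Under a contraction assumption, the limit is the unique stationary distribution. Without contraction there may be several [11], and one obtains a mixture. This suggests the question:

*Is the weight given to a stationary distribution determined by the model near that distribution?*

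For the continuous-time particle system the answer is yes, by Laplace's method [5]. For the Euler scheme, the results we know do not decide it. The ergodic approximations of [1, 8] concern a unique stationary distribution. Recent work on several stationary distributions studies confinement near one of them [7], or how to sample them [19]. The expansions of Talay and Tubaro [21] and Debussche and Faou [12] hold at fixed $N$. Bias bounds with explicit dimension dependence [10, 13, 17] use convexity, a relaxation time or a log-Sobolev constant. At phase coexistence the last two are exponentially large in $N$.

Two ideas behind our answer come from elsewhere. The first-order correction $Q$ to the potential, recalled in Section 2, goes back at least to Batrouni et al. [4]. That the weights of wells in an irreversible system depend on the region between them is Landauer's observation [18], and perturbations of quasi-potentials are integrals along optimal paths [6, 15]. What we add is the identification of this effect for the Euler scheme, with a proof that is uniform in $N$ and $h$.

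### 1.1 Contributions

- We compare the invariant law of the Euler particle system with an explicit Gibbs law, up to a factor $e^{O(Nh^2)}$. No mixing time enters the bound.
- We find the odds between coexisting phases up to $o(1+Nh^2)$ in the exponent, and deduce what the estimator of [1] targets.
- We answer the question in the negative. A change of $G$ that is small in $C^1$, and supported away from every stationary distribution, can decide which phase survives.

Section 2 describes the scheme and the strategy. Section 3 states the results, and Section 4 gives the counterexample to locality. Section 5 concludes. The supporting proofs are in the appendix.

## 2 Method

### 2.1 Discretization

For $x\in\mathbb R^{Nd}$, let $\mu_x=\frac1N\sum_i\delta_{x_i}$, $m(x)=\mu_x(g)$ and
$$
U(x)=\sum_{i=1}^N\big(\tfrac12|x_i|^2+V(x_i)\big)+NG(m(x)).
$$
The particle system and the plug-in chain of [1] are
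$$
X_{k+1}=X_k-h\nabla U(X_k)+\sqrt{2h}\,\zeta_{k+1},\qquad
\bar X_{k+1}=\bar X_k-h\nabla\Phi_{m(X_k)}(\bar X_k)+\sqrt{2h}\,\bar\zeta_{k+1},
$$
with independent standard Gaussian noises. For $h<1$, under (B1) below, the pair is a bounded perturbation of a contracting Gaussian autoregression, so it is geometrically ergodic. Write $\rho=\rho_{N,h}$ and $\bar\rho=\bar\rho_{N,h}$ for the stationary laws of $X$ and $\bar X$.

### 2.2 The Estimator

Level $l$ uses step $h_l=2^{-l}$ and $N_l\to\infty$ particles. The estimator randomizes over the level and over time horizons $I_p\to\infty$. Let $\hat\pi_{l,p}(\varphi)$ be its version with maximal level $l$ and maximal horizon $I_p$, as in the experiments of [1]. Its expectation telescopes to the expected time average of $\varphi(\bar X)$ at level $l$. Hence, for bounded continuous $\varphi$,
$$
\lim_{p\to\infty}\mathbb E[\hat\pi_{l,p}(\varphi)]=\bar\rho_{N_l,h_l}(\varphi).\tag{2.1}
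$$

### 2.3 Overall Strategy

Let $\Delta$ be the Laplacian and $|\cdot|$ the Euclidean or Hilbert–Schmidt norm. Set
$$
Q=\tfrac12\Delta U-\tfrac14|\nabla U|^2,\qquad \sigma\propto e^{-U-hQ},
$$
$$
B=\tfrac16\nabla\big(\nabla U\cdot\nabla Q-\Delta Q-|\nabla^2U|^2\big)-\tfrac13\nabla^2U\,\nabla Q.\tag{2.2}
$$
In moving coordinates, an Euler step is a diffusion that preserves $\sigma$, perturbed by a drift close to $h^2B$. In general $B$ is not a gradient. We split it into a gradient, a divergence-free field and a small remainder. The gradient changes the Gibbs law explicitly, the divergence-free field preserves it, and a stability estimate controls the remainder.

## 3 Theoretical Results

### 3.1 Notation

Let $\Gamma_m\propto e^{-\Phi_m}$ and $\mathsf q_m=\frac12\Delta\Phi_m-\frac14|\nabla\Phi_m|^2$. For a probability measure $\mu$ with $m=\mu(g)$, and a vector field $a$, put
$$
\mathcal F(\mu)=\int\big(\log\mu+\tfrac12|y|^2+V\big)d\mu+G(m),\qquad
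\mathcal Q(\mu)=\mu(\mathsf q_m),\qquad
\mathsf J_\mu(a)=\mu(\nabla\cdot a-a\cdot\nabla\Phi_m).
$$
Here $\mathcal F$ is the free energy and $\mathsf J_\mu$ is the probability current: the laws in (1.1) satisfy $\frac d{dt}\mu_t(\phi)=\mathsf J_{\mu_t}(\nabla\phi)$.

The terms linear in $x$ cancel in (2.2). The $i$-th block of $B$ therefore has the form
$$
B_i(x)=\mathsf b_{\mu_x}(x_i)+O(1/N),
$$
where $\mathsf b_\mu$ is a compactly supported field that does not depend on $N$.

### 3.2 Assumptions

**(B1)** $V,g\in C_c^\infty(\mathbb R^d)$ and $G\in C^\infty(\mathbb R)$.

The stationary distributions of (1.1) are the measures $\pi_j=\Gamma_{m_j}$, where $m_j$ is a zero of $m-\Gamma_m(g)$.

**(B2)** Every zero is simple, that is, $\lambda_j:=1+G''(m_j)\operatorname{Var}_{\pi_j}(g)\neq0$.

Assumption (B1) implies (A1) of [1], since $G$ matters only on the range of $g$. Their contraction assumption (A2) is dropped, and the interaction may have any strength. By (B2) there are finitely many $\pi_j$. The global minimizers of $\mathcal F$ are among them. We call these *phases* and denote their index set by $\mathcal M$.

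Two further quantities enter the result.

The first is local. Let $f_j(h)$ be the critical value of $\mathcal F+h\mathcal Q$ that continues $\mathcal F(\pi_j)$. It is smooth for small $h$ by the implicit function theorem (see Lemma A.3), and it depends on $G$ only near $m_j$. Integration by parts gives
$$
f_j'(0)=\mathcal Q(\pi_j)=\tfrac14\mathcal I_j,\qquad \mathcal I_j=\pi_j(|\nabla\log\pi_j|^2).
$$

The second is not local. Consider the nonconstant solutions $(\mu_t)_{t\in\mathbb R}$ of (1.1) with bounded second moment, up to time shift. Lemma A.1 shows that they are the edges of a finite tree whose vertices are the $\pi_j$. We can therefore define numbers $\Theta_j$, up to a common constant, by
$$
\Theta_j-\Theta_i=\int_{\mathbb R}\mathsf J_{\mu_t}(\mathsf b_{\mu_t})\,dt\quad\text{for each edge from }\pi_i\text{ to }\pi_j.\tag{3.1}
$$

### 3.3 Weights of the Phases

**Theorem 3.1.** Assume (B1–2). There are $C,h_0>0$ such that, for all $N\ge1$, all $h\le h_0$ and all Borel sets $\mathsf A$ with $\sigma(\mathsf A)>0$,
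$$
\Big|\log\frac{\rho(\mathsf A)}{\sigma(\mathsf A)}\Big|\le Ch^2\Big(N+\log\frac1{\sigma(\mathsf A)}\Big).
$$

The proof is in Section A.5. For the main result, fix $\vartheta>0$ so small that the intervals $[m_j-2\vartheta,m_j+2\vartheta]$ are disjoint. Let $\mathsf A_j=\{x:|m(x)-m_j|<\vartheta\}$.

**Theorem 3.2.** Assume (B1–2), and let $N\to\infty$ and $h\to0$ in any manner. Then $\sum_{j\in\mathcal M}\rho(\mathsf A_j)\to1$, and for $i,j\in\mathcal M$,
$$
\log\frac{\rho(\mathsf A_i)}{\rho(\mathsf A_j)}
=\frac12\log\frac{\lambda_j}{\lambda_i}-N\big[f_i(h)-f_j(h)\big]+Nh^2\big[\Theta_i-\Theta_j\big]+o(1+Nh^2).\tag{3.2}
$$

*Proof.* Fix $\epsilon>0$. Proposition A.6 gives a law $\sigma'$ that satisfies (3.2) and has $|\log d\sigma'/d\sigma|=o(N)$. Off a set $\mathsf E$ with $\sigma'(\mathsf E)\le e^{-3N}$, the function $\log d\rho/d\sigma'$ is within $C\epsilon Nh^2$ of a constant.

Theorem 3.1 transfers the exponential estimates of that proposition to $\rho$. Thus $\rho(\mathsf E)\le e^{-2N}$, each phase has $\rho(\mathsf A_j)\ge e^{-o(N)}$, and the mass outside the phases tends to zero. Removing $\mathsf E$ changes $\rho(\mathsf A_j)$ and $\sigma'(\mathsf A_j)$ by factors $1+o(1)$. The log-odds under $\rho$ and $\sigma'$ therefore differ by at most $2C\epsilon Nh^2+o(1)$. Since $C$ does not depend on $\epsilon$, the claim follows. ∎

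**Corollary 3.3.** Assume (B1–2). For bounded continuous $\varphi$, as $l\to\infty$,
$$
\lim_{p\to\infty}\mathbb E[\hat\pi_{l,p}(\varphi)]=\sum_{j\in\mathcal M}\rho_{N_l,h_l}(\mathsf A_j)\,\pi_j(\varphi)+o(1).
$$

*Proof.* Combine (2.1) with Lemma A.7. ∎

### 3.4 Discussion

With several phases, the sequence $N_l$ affects the target as well as the cost.

- If $N_l2^{-l}\to0$, as for the choice $N_l=l$ in [1], the limiting weights are proportional to $\lambda_j^{-1/2}$.
- If $N_l2^{-l}\to c$, they are proportional to $\lambda_j^{-1/2}e^{-c\mathcal I_j/4}$.
- If $N_l4^{-l}\to c>0$, only the phases with least $\mathcal I_j$ remain. Their weights are proportional to $\lambda_j^{-1/2}\exp\{c(\Theta_j-f_j''(0)/2)\}$.

**Remark.** Corollary 3.3 concerns the iterated limit computed in [1]. We do not claim that the untruncated estimator is integrable when phases coexist.

## 4 A Model of Curie–Weiss Type

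It remains to show that (3.1) cannot be rewritten in terms of local quantities.

**Theorem 4.1.** Assume (B1–2), with exactly three zeros $m_-<m_0<m_+$. Let $I\subset(m_0,m_+)$ be a closed interval of positive length. There are smooth functions $G_k$, equal to $G$ off $I$ and converging to $G$ in $C^1$, with the following properties. For large $k$ they satisfy (B1–2) with the same stationary distributions, and $\Theta_+-\Theta_-\to-\infty$ as $k\to\infty$.

*Proof.* Take $G_k(m)=G(m)+k^{-3/2}\chi(m)\cos(km)$, where $\chi\ne0$ is smooth and supported in $I$. Since $G_k'\to G'$ uniformly, no new zero appears for large $k$. Constants below do not depend on $k$.

By Lemma A.1, the two edges start at $\pi_0$, so $\mathcal F<\mathcal F(\pi_0)$ along them. By (A.3), $\pi_0$ minimizes $\mathcal F$ on $\{\mu(g)=m_0\}$. Neither edge can meet this set. The edge to $\pi_-$ thus stays in $\{\mu(g)<m_0\}$, and $\Theta_--\Theta_0$ does not depend on $k$.

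On the other edge, write $\dot m=\mathsf J_\mu(\nabla g)$. Up to $O(1/N)$, the blocks of $\nabla Q$ are $\nabla\mathsf q_m+\frac12G_k''\dot m\nabla g$. The matrix $\nabla^2U$ sends a field $a$ to $\nabla^2\Phi_m\,a+G_k''\mu(\nabla g\cdot a)\nabla g$. The gradient in (2.2) contributes only endpoint values to (3.1), and these do not depend on $k$. Hence
$$
\Theta_+-\Theta_0=\text{const}-\frac13\int_{\mathbb R}\Big\{\mathsf J_\mu(\nabla^2\Phi_m\nabla\mathsf q_m)+G_k''(m)\,\dot m\,K(\mu)+\tfrac12G_k''(m)^2\dot m^2\mu(|\nabla g|^2)\Big\}dt,
$$
where $K(\mu)=\frac12\mathsf J_\mu(\nabla^2\Phi_m\nabla g)+\mu(\nabla g\cdot\nabla\mathsf q_m)$ is uniformly bounded.

The constant in (A.2) is uniform in $k$, because $G_k\to G$ in $C^1$ and $G_k=G$ near the zeros. So the edge has uniformly bounded length and spends a uniformly bounded time in $\{m\in I\}$. The first term of the integral is therefore bounded, and so is the second outside $\{m\in I\}$. Also $\mu_t(|\nabla g|^2)\ge c$, by tightness and Girsanov's theorem over a unit time interval.

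Let $Y_k=\int_{\{m_t\in I\}}G_k''(m)^2\dot m^2\,dt$. By Cauchy–Schwarz, the whole integral is at least $cY_k-C\sqrt{Y_k}-C$. The edge crosses $I$, so a second use of Cauchy–Schwarz gives
$$
C\sqrt{Y_k}\ge\int_I|G_k''(m)|\,dm\ge c\sqrt k .
$$
The integral tends to $+\infty$. ∎

For a concrete case, take $d=1$, $V=0$ and $g\neq0$ odd. The mean of $g$ under the law proportional to $e^{-y^2/2-\theta g}$ is an odd diffeomorphism in $\theta$ onto $(-\|g\|_\infty,\|g\|_\infty)$. So we can choose an even $G$ with $\Gamma_m(g)=\alpha\tanh(2m/\alpha)$, where $0<\alpha<\|g\|_\infty$. There are three simple zeros, and the phases $\pi_\pm$ are mirror images.

Now replace $G$ by $G_k$ for a fixed large $k$. Still $\lambda_+=\lambda_-$ and $f_+=f_-$, so
$$
\log\frac{\rho(\mathsf A_+)}{\rho(\mathsf A_-)}=-(\Theta_--\Theta_+)Nh^2+o(1+Nh^2),\qquad \Theta_--\Theta_+>0.
$$
The estimator targets $\frac12(\pi_-+\pi_+)$ if $N_l4^{-l}\to0$. It targets $\pi_-$ alone if $N_l4^{-l}\to\infty$.

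For small $\vartheta$, we have $U(-x)=U(x)$ on $\mathsf A_+\cup\mathsf A_-$. Any corrected potential built pointwise from derivatives of $U$, in a reflection-invariant way, gives these two sets equal mass. Hence the order $Nh^2$ in Theorem 3.1 is optimal, and no further correction of that kind improves it.

## 5 Conclusion

The Euler scheme weights coexisting phases by a local rule to first order in the step. At second order the weights also depend on the paths between the phases. Some cases remain open.

- For vector-valued $g$, the connecting solutions need not form a tree, and (3.1) may be inconsistent around a cycle.
- Assumption (B2) excludes critical points of the phase diagram.
- The cubic drift in the Curie–Weiss experiment of [1] lies outside both their (A1) and our (B1).

## Appendix A. Supporting Results

### A.1 Notation

Constants $C,c$ depend only on the model and on $\vartheta$. Primed constants and $O'$ may also depend on $\epsilon$. None depends on $N$ or $h$. We write $\langle x\rangle=\sqrt N+|x|$, and $\|\cdot\|$ for the operator norm. We use the Gaussian log-Sobolev inequality (LSI), with its stability under bounded perturbations and products [2].

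A *cylinder function* is $\Lambda(\mu)=\mathsf L(\mu(\mathsf g))$, with $\mathsf L$ smooth and $\mathsf g\in C_c^\infty(\mathbb R^d;\mathbb R^n)$. Such functions generate the weak topology and provide partitions of unity on compact sets. A *cylinder field* is a finite sum $\mathsf a_\mu=\sum_k\Lambda_k(\mu)a_k$ with $a_k\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Its *lift* is $(\mathsf a_{\mu_x}(x_i))_{i\le N}$. The cylinder field $\mathsf D\Lambda=\sum_k\partial_k\mathsf L\,\nabla\mathsf g_k$ lifts to $\nabla[N\Lambda(\mu_x)]$.

If $Y$ is a fixed lift plus a multiple of $x$, direct differentiation gives
$$
|Y|\le C\langle x\rangle,\qquad\|DY\|\le C,\qquad\max_\alpha\sum_{\beta,\gamma}|\partial_\alpha\partial_\beta Y_\gamma|\le C.\tag{A.1}
$$
The fields $\nabla U$ and $\nabla Q$, and the individual terms of (2.2), have this form, with coefficients polynomial in $1/N$.

### A.2 Outline of the Results and Structure

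Lemma A.1 describes the tree. Lemma A.2 writes stationarity of the scheme as a periodic parabolic equation. Lemma A.3 and Proposition A.4 give the stability estimate, from which Theorem 3.1 follows. Proposition A.5 decomposes $B$, and Proposition A.6 applies the stability estimate a second time. Lemma A.7 treats the plug-in chain.

### A.3 The Tree

Let $\mathcal C$ be the set of values of all solutions on $\mathbb R$ with bounded second moment. Let $\mathcal P_M=\{\mu:\mu(|y|^2)\le M\}$. Define the speed
$$
v(\mu)=\sup\{\mathsf J_\mu(a):a\in C_c^\infty,\ \|a\|_{L^2(\mu)}\le1\}.
$$
Its square is the Fisher information of $\mu$ relative to $\Gamma_{\mu(g)}$, and $\frac d{dt}\mathcal F(\mu_t)=-v(\mu_t)^2$.

**Lemma A.1.** The set $\mathcal C$ is compact and attracts each $\mathcal P_M$ uniformly. It is a finite tree with vertices $\pi_j$, and every edge starts at a vertex with $\lambda_j<0$. Moreover,
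$$
v(\mu)^2\ge c\min_j\big\{|\mu(g)-m_j|^2+|\mathcal F(\mu)-\mathcal F(\pi_j)|\big\}.\tag{A.2}
$$
In particular each edge has finite length $\int v\,dt$, and (3.1) converges.

*Proof.* For large $M$, the set $\mathcal P_M$ is compact, convex and forward invariant, and the flow is weakly continuous. The images of $\mathcal P_M$ decrease to $\mathcal C$. So $\mathcal C$ is compact, connected and attracting.

The drift is a bounded perturbation of $-y$. The measures in $\mathcal C$ are therefore uniformly sub-Gaussian. Girsanov's theorem, Hölder's inequality and Mehler's formula over a fixed long interval then bound their densities $p$ relative to the standard Gaussian $\gamma_0$ in $L^2(\gamma_0)$. These densities solve
$$
\partial_tp=\Delta p-y\cdot\nabla p+(\nabla-y)\cdot\big(p\,\nabla(V+G'(m)g)\big).
$$
The linear part is self-adjoint with compact resolvent, and the nonlinearity is smooth from $H^1(\gamma_0)$ to $L^2(\gamma_0)$. So orbits in $\mathcal C$ are precompact in $H^1(\gamma_0)$, and they cannot merge, by backward uniqueness [3]. Since $\mathcal F$ strictly decreases, each nonconstant orbit connects two stationary distributions.

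On mean-zero functions, the linearization at $\pi_j$ is $L_j\mathsf K$, where
$$
L_j=\Delta-\nabla\Phi_{m_j}\cdot\nabla,\qquad\mathsf K=I+G''(m_j)(g-m_j)\otimes(g-m_j).
$$
Its eigenvalue equation is $\mathsf K\phi=-\theta(-L_j)^{-1}\phi$. The only eigenvalues of $\mathsf K$ are $1$ and $\lambda_j$. Thus all $\theta$ are real and nonzero. None is positive if $\lambda_j>0$, and at most one is positive if $\lambda_j<0$.

At such an equilibrium, solutions that converge backward in time lie in a local manifold whose dimension is the number of positive eigenvalues [16, Theorem 5.2.1]. At most two edges therefore leave a vertex with $\lambda_j<0$, and none leaves the others. The slopes $\lambda_j$ alternate in sign, beginning and ending with a positive one. The connected graph $\mathcal C$ thus has $2k+1$ vertices and at most $2k$ edges, so it is a tree.

Finally, with $m=\mu(g)$ and $H$ denoting relative entropy,
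$$
\mathcal F(\mu)=H(\mu|\Gamma_m)+\mathsf f(m),\qquad \mathsf f(m)=G(m)-mG'(m)-\log\int e^{-\Phi_m}.\tag{A.3}
$$
We have $\mathsf f'(m_j)=0$. The LSI, Pinsker's inequality and (B2) give
$$
v^2\ge cH(\mu|\Gamma_m),\qquad H(\mu|\Gamma_m)\ge c|m-\Gamma_m(g)|^2\ge c\min_j|m-m_j|^2 .
$$
These prove (A.2). The length $\int|d\mathcal F|/v$ is finite because the singularities are inverse square roots. ∎

### A.4 One Euler Step

Following divergences through an interpolated Euler step is standard; see [23]. We combine it with a change of coordinates.

**Lemma A.2.** For small $h$ there is a smooth function $u$ on $[0,h]\times\mathbb R^{Nd}$ with $u_0=u_h=\log d\rho/d\sigma$ and
$$
\sigma\,\partial_te^u=\nabla\cdot\big(\sigma e^uA(\nabla u-b)\big).
$$
Here $A$ is symmetric, $\|A-I\|\le Ch$ and $|b-h^2B|\le Ch^3\langle x\rangle$.

*Proof.* Put $s=h-t$ and
$$
b^*_t=st\,\nabla(\nabla U\cdot\nabla Q-\Delta Q)-s^2\big(\tfrac12\nabla|\nabla^2U|^2+\nabla^2U\,\nabla Q\big).
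$$
Its average over $[0,h]$ is $h^2B$. Define
$$
\Psi_t=\mathrm{id}-s\nabla(U+tQ)+\int_0^t(b^*_\tau-h^2B)\,d\tau,\qquad J=D\Psi_t.
$$
By (A.1), $\Psi_t$ is a diffeomorphism. Also $\Psi_0=\mathrm{id}-h\nabla U$ and $\Psi_h=\mathrm{id}$.

Let $\rho_t=((\Psi_0)_\#\rho)*\mathcal N(0,2tI)$, and define $u$ by $\sigma e^{u_t}=(\Psi_t^{-1})_\#\rho_t$. Stationarity gives $\rho_h=\rho$. This proves the boundary condition and, since $\rho$ is a Gaussian convolution, smoothness. Changing variables in the heat equation gives the stated equation with
$$
A=(J^\top J)^{-1},\qquad b=\nabla(U+hQ+\log\det J)-J^\top\partial_t\Psi .
$$
Use $\partial_\alpha\log\det J=\operatorname{tr}(J^{-1}\partial_\alpha J)$ and (A.1). Up to $O(h^3\langle x\rangle)$,
$$
\begin{aligned}
\nabla\log\det J&=-\nabla\big(s\Delta U+st\Delta Q+\tfrac12s^2|\nabla^2U|^2\big),\\
J^\top\partial_t\Psi&=\nabla U+(t-s)\nabla Q-s\nabla^2U\nabla U-s(t-s)\nabla^2U\nabla Q-st\nabla^2Q\nabla U+b^*_t-h^2B.
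\end{aligned}
$$
The first-order terms of $b$ sum to $s\nabla(2Q-\Delta U+\frac12|\nabla U|^2)=0$. The second-order terms sum to $h^2B$. ∎

### A.5 Stability

Call a smooth positive probability density $\varsigma$ on $\mathbb R^{Nd}$ *admissible* if, for each stationary distribution $\pi_j$, there are a probability measure $P_j$, a number $e_j$ and functions $D_j,R_j$ with the following properties.

- **(a)** $P_j$ satisfies an LSI with constant $C$, and $d\varsigma/dP_j=e^{-e_j+R_j}$.
- **(b)** $1\le D_j\le CN$ and $|R_j|+|\nabla R_j|^2+|\nabla D_j|^2\le CD_j$.
- **(c)** With $D=\min_jD_j$, every bounded smooth $\phi$ satisfies $\varsigma(D\phi^2)\le C\varsigma(\phi^2+|\nabla\phi|^2)$.

These imply $e^{-CN}\le d\varsigma/dP_j\le e^{CN}$. In particular, the Poincaré constant of $\varsigma$ is at most $e^{CN}$.

**Lemma A.3.** There is $\epsilon_0>0$ with the following property. Let $\mathsf g\in C_c^\infty(\mathbb R^d;\mathbb R^n)$ satisfy $|\mathsf g|,|\nabla\mathsf g|\le1$. Let $E$ be smooth, with $|\theta|+\|E\|_{C^2(\{|z|\le2\})}\le\epsilon_0$. Then
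$$
\varsigma\propto\exp\big(-U+\theta|x|^2-NE(\mu_x(\mathsf g))\big)
$$
is admissible, with constants independent of $n$, $\mathsf g$, $\theta$ and $E$. It remains so after multiplication by $e^{Z}$ and normalization, if $|Z|+|\nabla Z|^2\le\epsilon_0D$.

*Proof.* Write $\hat g=(g,\mathsf g)$, $z=(m,z')$ and $\mathsf G(z)=G(m)+E(z')$. Put
$$
\tilde\Gamma_z\propto\exp\big(-(\tfrac12-\theta)|y|^2-V-\nabla\mathsf G(z)\cdot\hat g\big),\qquad\mathsf T(z)=\tilde\Gamma_z(\hat g).
$$
When $\theta=0$ and $E=0$, the map $\mathsf T$ depends only on $m$. At its fixed points, $I-D\mathsf T$ is then block triangular with bounded inverse, by (B2). In general $\mathsf T$ is within $C\epsilon_0$ of this map in $C^1$. The inverse function theorem gives one fixed point $z_j$ for each $j$, and
$$
\min_j|z-z_j|\le C|z-\mathsf T(z)|.\tag{A.4}
$$
Now let $z=\mu_x(\hat g)$ and take
$$
P_j=\tilde\Gamma_{z_j}^{\otimes N},\qquad D_j=1+N|z-z_j|^2,\qquad R_j=-N\big[\mathsf G(z)-\mathsf G(z_j)-\nabla\mathsf G(z_j)\cdot(z-z_j)\big].
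$$
Properties (a) and (b) are immediate.

For (c) we use a conditioning argument in the manner of Chatterjee [9]. Let $\mathbb E_i$ be expectation under $\varsigma$ given all blocks other than $x_i$. The conditional law has density $1+O(1/N)$ relative to $\tilde\Gamma_z$, and it satisfies a uniform Poincaré inequality. Put
$$
Y=z-\mathsf T(z),\qquad Y_i=\mathbb E_iY,\qquad\eta_i=\hat g(x_i)-\mathbb E_i\hat g(x_i).
$$
Then $Y=\frac1N\sum_i\eta_i+O(1/N)$ and $Y_i=Y+O(1/N)$. Hence $N|Y|^2=\sum_i\eta_i\cdot Y_i+O(1)$. Since $\mathbb E_i\eta_i=0$,
$$
\mathbb E_i[\phi^2\eta_i\cdot Y_i]=\mathbb E_i\big[(\phi^2-(\mathbb E_i\phi)^2)\,\eta_i\cdot Y_i\big]\le\tfrac14|Y_i|^2\,\mathbb E_i\phi^2+C\,\mathbb E_i|\nabla_i\phi|^2.
$$
Sum over $i$, use $\frac14\sum_i|Y_i|^2\le\frac12N|Y|^2+C$, and apply (A.4). This proves (c).

For the last assertion, add $Z$ to $R_j$, apply (c) to $\phi e^{Z/2}$, and absorb the term containing $|\nabla Z|^2$. ∎

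**Proposition A.4.** Let $\varsigma$ be admissible and $h\le1$. Let $\bar\varsigma$ be the product of $\varsigma$ with the uniform law on $[0,h]$. Suppose that $u$ is smooth, $u_0=u_h$ and
$$
\varsigma\,\partial_te^u=\nabla\cdot\big(\varsigma e^u[A(\nabla u-b)-w]\big),\qquad\nabla\cdot(\varsigma w)=0.\tag{A.5}
$$
Assume that $A$ is symmetric with $\frac12\le A\le2$, and that $\nabla A$, $b$, $w$ and $\nabla\log\varsigma$ are integrable under $\bar\varsigma$.

There are $C_0,C$, depending only on the admissibility constants, with the following property. If $r\ge C_0\sqrt N$, $0<\beta\le r$ and
$$
\bar\varsigma\big[(\Xi-1)_+\big]\le e^{-r^2},\qquad\Xi:=|b|^2/\beta^2+|w|^2/r^2,
$$
then $\varsigma(|u_0-\ell|>C\beta r)\le Ce^{-r^2}$, where $\ell$ is a median of $u_0$.

*Proof.* Let $S=u/\beta$, and let $q$ be its law under $\bar\varsigma$. Let $\varpi=\sum_jP_j(S_0\in\cdot)$, a measure of bounded total mass. Write $I^\delta$ for the closed $\delta$-neighbourhood of a set $I$.

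*Step 1: two inequalities.* As in Talenti's level-set method [22], we test the equation with functions of the solution. For compactly supported $\eta$,
$$
\frac d{dt}\varsigma[F(u)\eta]=-\varsigma\Big[\big((F''-F')(u)\,\eta\nabla u+F'(u)\nabla\eta\big)\cdot A(\nabla u-b)+\eta\,w\cdot\nabla F(u)\Big].\tag{A.6}
$$
Given $\psi\ge0$ in $C_c(\mathbb R)$, take $F'(y)=-\int_y^\infty e^{y-z}\psi(z)\,dz$. Then $F''-F'=\psi$, and $F$ and $F'$ are bounded. Integrate over one period and let $\eta\uparrow1$. The terms containing $\nabla\eta$ or $w$ tend to zero, after moving the derivative off $F(u)$. This leaves
$$
\bar\varsigma[\psi(u)|\nabla u|^2]\le4\,\bar\varsigma[\psi(u)|b|^2].
$$
Consequently, for every Borel set $I$,
$$
\bar\varsigma\big[1_I(S)(1+\Xi+|\nabla S|^2)\big]\le C\big(q(I)+e^{-r^2}\big).\tag{A.7}
$$

Next let $\chi:\mathbb R\to[0,1]$ have derivative supported in a compact set $I$, with $|\chi'|\le C/\delta$ and $|\chi''|\le C/\delta^2$. Let $0\le\eta\le1$ and $|\nabla\eta|\le C$. Take $F(u)=\chi(S)$ in (A.6) and use (A.7), which also removes the support restriction on $\eta$. We get
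$$
\operatorname*{osc}_{0\le t\le h}\varsigma[\chi(S_t)\eta]\le C(\delta^{-2}+r/\delta)\big(q(I)+e^{-r^2}\big).\tag{A.8}
$$

*Step 2: intervals whose mass grows slowly.* Let $I$ be a closed interval or half-line with $p:=q(I)\ge e^{-r^2}$ and $q(I^{2\delta})\le ep$. We claim that
$$
\min_j|\log p+e_j|\le C(1+\delta^{-2})+\log(1+r/\delta),\tag{A.9}
$$
and that $\varpi(I^{2\delta})\ge c$ if $\delta\ge C_1r$.

Let $\phi_t=\chi(S_t)$, where $\chi=1$ on $I$ and $\chi=0$ off $I^\delta$. The time average of $\varsigma(\phi_t^2)$ is at least $p$. That of $\varsigma(|\nabla\phi_t|^2)$ is at most $Cp/\delta^2$. So, with $\kappa=1+\delta^{-2}$, there is a time $t$ at which
$$
\varsigma(\phi_t^2)\ge p/2,\qquad\varsigma(|\nabla\phi_t|^2)\le C\kappa\,\varsigma(\phi_t^2).
$$
By (c) and Markov's inequality, for some $j$ a fixed fraction of $\varsigma(\phi_t^2)$ comes from $\{D_j\le C_2\kappa\}$. By (a) and (b),
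$$
p\le e^{-e_j+C\kappa}.\tag{A.10}
$$

Let $\eta$ be a smooth function of $D_j/\kappa$ that equals $1$ on this set and vanishes when $D_j\ge2C_2\kappa$. By (b), $|\nabla\eta|\le C$. The function $\psi=\eta\phi_te^{R_j/2}$ satisfies $P_j(|\nabla\psi|^2)\le C\kappa P_j(\psi^2)$. Jensen's inequality gives
$$
\operatorname{Ent}_{P_j}(\psi^2)\ge P_j(\psi^2)\log\frac1{P_j(\psi\neq0)} .
$$
The LSI therefore yields $P_j(\psi\ne0)\ge e^{-C\kappa}$, and so
$$
\varsigma(S_t\in I^\delta,\ D_j\le2C_2\kappa)\ge e^{-e_j-C\kappa}.\tag{A.11}
$$

Take a second cutoff $\tilde\chi$, equal to $1$ on $I^\delta$ and to $0$ off $I^{2\delta}$. By (A.8) with $\eta=1$, the left side of (A.11) is at most $C(\kappa+r/\delta)p$. With (A.10), this proves (A.9).

If $\delta\ge C_1r$, then $\kappa\le2$. Apply (A.8) to $\tilde\chi$ and a cutoff $\tilde\eta$ between $\{D_j\le2C_2\kappa\}$ and $\{D_j\le4C_2\kappa\}$. At time $t$, the integral is at least $ce^{-e_j}$. By (A.10), it oscillates by at most $(C/C_1)e^{-e_j}$. For large $C_1$, it is therefore at least $ce^{-e_j}/2$ at time $0$. Since $R_j$ is bounded on the support of $\tilde\eta$, we obtain $P_j(S_0\in I^{2\delta})\ge c$.

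*Step 3: slow growth occurs within distance $Cr$.* We claim that
$$
q(I)\ge e^{-r^2}\quad\Longrightarrow\quad\varpi(I^{Cr})\ge c.\tag{A.12}
$$
The function $y\mapsto-\log q(I^y)$ is nonincreasing on $[0,\infty)$, with values in $[0,r^2]$. Let $\tau_n$ be the length of the interval on which it lies in $[n,n+1)$. Step 2 applies with $\delta=C_1r$ inside the first interval longer than $3C_1r$. It remains to bound the total length of the earlier intervals.

Put $d_n=\min_j|n-e_j|$. For those intervals, $\tau_n\le3C_1r$, and (A.9) with $\delta=\tau_n/3$ gives
$$
\tau_n\le C(1+d_n)^{-1/2}+Cre^{-d_n/3}.
$$
There are at most $r^2+1$ values of $n$, and boundedly many $e_j$. The sum is thus at most $Cr$, which proves (A.12).

*Step 4: conclusion.* Let $\ell_-\le\ell_+$ be lower and upper quantiles of $q$ at level $p_0=e^{-C_3N}$. Let $I\subset[\ell_-,\ell_+]$ have length $r$, and let $\chi$ rise from $0$ to $1$ across $I$. The Poincaré inequality, (A.7) and (A.8) give
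$$
p_0/2\le\operatorname{Var}_{\bar\varsigma}\chi(S)\le e^{CN}\big(q(I)+e^{-r^2}\big).
$$
If $C_0$ is large in terms of $C_3$, it follows that $q(I)\ge e^{-r^2}$. By (A.12) and the bounded mass of $\varpi$, only boundedly many such intervals can be disjoint. Hence $\ell_+-\ell_-\le Cr$.

By (A.8), $\varsigma(S_0\ge\ell_++r)\le C(p_0+e^{-r^2})$. Since $P_j\le e^{CN}\varsigma$, a large $C_3$ makes $\varpi([\ell_++r,\infty))$ smaller than the constant $c$ in (A.12). Applying (A.12) to a half-line gives $q([\ell_++Cr,\infty))<e^{-r^2}$. One more use of (A.8) transfers this bound to time $0$. The lower tail is treated in the same way. ∎

*Proof of Theorem 3.1.* By Lemma A.3, $\sigma$ is admissible for small $h$. We have $|b|\le Ch^2\langle x\rangle$ and $\sigma(e^{|x|^2/8})\le e^{CN}$. Proposition A.4 thus applies for every $r\ge C_0\sqrt N$, with $w=0$ and $\beta=Ch^2r$. It gives
$$
\sigma(|u_0-\ell|>Ch^2r^2)\le Ce^{-r^2}.
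$$
Hence $\sigma(e^{p|u_0-\ell|})\le e^{CN}$ for $p=c/h^2\ge1$. Since $\sigma(e^{u_0})=1$, Jensen's inequality gives $|\ell|\le CN/p$. So $\sigma(e^{p|u_0|})\le e^{CN}$, and
$$
\big|\log\sigma(e^{u_0}\mid\mathsf A)\big|\le\frac1p\log\sigma(e^{p|u_0|}\mid\mathsf A)\le\frac1p\Big(CN+\log\frac1{\sigma(\mathsf A)}\Big).\qquad∎
$$

### A.6 The Second-Order Term

Write $\operatorname{div}_UY=e^U\nabla\cdot(e^{-U}Y)$. On matrices it acts row by row.

**Proposition A.5.** Fix $\epsilon,M>0$. There is a cylinder function $\Lambda$ with $\Lambda(\pi_j)=\Theta_j$ such that, for large $N$,
$$
B=\nabla\big(N\Lambda(\mu_x)+Z\big)+\operatorname{div}_U\Omega+\mathcal R,
$$
with the following properties.

1. The matrix field $\Omega$ is antisymmetric, and $\|\Omega\|\le C'$.
2. $|\mathcal R|\le C'\sqrt N$ everywhere, and $|\mathcal R|\le5\epsilon\sqrt N$ when $|x|^2\le MN$.
3. $|Z|+|\nabla Z|^2\le C'N$ everywhere. The same quantity is at most $C'$ when $\mu_x$ lies in a fixed weak neighbourhood of some $\pi_j$.

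*Proof. Step 1: divergence-free fields.* Consider the cylinder fields
$$
\text{(I)}\quad e^{\Phi_m}\nabla\cdot(e^{-\Phi_m}\omega),\qquad\qquad\text{(II)}\quad \mathsf J_\mu(n)\,a-\mathsf J_\mu(a)\,n,
$$
where $m=\mu(g)$, $\omega$ is an antisymmetric matrix field, $a$ and $n$ are vector fields, and all three are in $C_c^\infty$. Up to $O(1/N)$ in each block, their lifts equal $\operatorname{div}_U\Omega$, with respectively
$$
\Omega_{ik}=\delta_{ik}\,\omega(x_i),\qquad\Omega_{ik}=\tfrac1N\big(a(x_i)n(x_k)^\top-n(x_i)a(x_k)^\top\big).
$$
Both matrices are antisymmetric with bounded operator norm. The same holds for finite combinations with cylinder functions as coefficients. Call these combinations *curl fields*. Every curl field $\mathsf k$ satisfies $\mathsf J_\mu(\mathsf k_\mu)=0$.

*Step 2: approximation on the tree.* We find $\Lambda$ and a curl field $\mathsf k$ such that $\mathsf e=\mathsf b-\mathsf D\Lambda-\mathsf k$ satisfies
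$$
\|\mathsf e_\mu\|_{L^2(\mu)}<2\epsilon\quad\text{for all }\mu\in\mathcal C.\tag{A.13}
$$

A field in $L^2(\pi_j)$ that is orthogonal to all fields of type (I) has zero curl. It is therefore a limit of gradients of $C_c^\infty$ functions. So there is $\phi_j\in C_c^\infty$ for which $\mathsf b-\nabla\phi_j$ is within $\epsilon$ of a field of type (I) in $L^2(\mu)$, at $\mu=\pi_j$ and hence nearby. Choose a cylinder function $\Lambda_1$ that equals $\Theta_j+\mu(\phi_j)-\pi_j(\phi_j)$ near each $\pi_j$.

On an edge, put $k(t)=\mathsf J_{\mu_t}(\mathsf b-\mathsf D\Lambda_1)$. Then $|k|\le\epsilon v$ for large $|t|$, and $\int k\,dt=0$ by (3.1). Truncate $k$ smoothly and correct its integral by a small bump. This gives $\psi\in C_c^\infty(\mathbb R)$ with $|k-\psi'|\le\epsilon v$ everywhere.

The function $\psi$ is the restriction to the edge of a cylinder function that vanishes near the vertices and the other edges. Indeed, locally $t$ is a smooth function of $\mu_t(\phi)$ for a suitable test function $\phi$, and these local expressions can be patched by cutoffs. Adding these functions to $\Lambda_1$ gives $\Lambda$ with
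$$
|\mathsf J_\mu(\mathsf b-\mathsf D\Lambda)|\le\epsilon v(\mu)\quad\text{on }\mathcal C.
$$

At a point $\mu$ of an edge, let $a=(\mathsf b-\mathsf D\Lambda)_\mu$. By the definition of $v$, there is $n$ with $\mathsf J_\mu(n)=1$ and $|\mathsf J_\mu(a)|\,\|n\|_{L^2(\mu)}<2\epsilon$. The corresponding field of type (II) achieves (A.13) at $\mu$, and hence nearby. At the vertices, use the fields of type (I) chosen above. A partition of unity on $\mathcal C$ now gives $\mathsf k$.

The function $\|\mathsf e_\mu\|^2_{L^2(\mu)}$ is a cylinder function. Using it in a cutoff, write $\mathsf e=\mathsf e^1+\mathsf e^2$. Here $\|\mathsf e^1_\mu\|_{L^2(\mu)}\le4\epsilon$ for all $\mu$, and $\mathsf e^2_\mu=0$ whenever $\|\mathsf e_\mu\|_{L^2(\mu)}\le3\epsilon$.

*Step 3: removal of the part away from the tree.* We use the weighted heat flow on one-forms, as in Witten [24]. Let $Y$ be the lift of $\mathsf e^2$. Let $X_\tau$ solve $dX=-\nabla U(X)d\tau+\sqrt2dW$ from $x$, and let $M_\tau$ be its Jacobian in $x$. By (A.1), $\|M_\tau\|\le e^{C\tau}$.

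The field $Y_\tau=\mathbb E[M_\tau^\top Y(X_\tau)]$ solves
$$
\partial_\tau Y_\tau=(\Delta-\nabla U\cdot\nabla-\nabla^2U)Y_\tau=\nabla\operatorname{div}_UY_\tau+\operatorname{div}_U(DY_\tau-DY_\tau^\top).
$$
Taking $\operatorname{div}_U$ of this equation gives the first identity below. The second holds because exterior differentiation commutes with pull-back:
$$
\operatorname{div}_UY_\tau=\mathbb E[(\operatorname{div}_UY)(X_\tau)],\qquad DY_\tau-DY_\tau^\top=\mathbb E\big[M_\tau^\top(DY-DY^\top)(X_\tau)M_\tau\big].
$$
Integrating over $[0,T]$ gives $Y=Y_T+\nabla Z+\operatorname{div}_U\Omega'$, where $\Omega'$ is antisymmetric, $\|\Omega'\|\le C'$ and
$$
Z=-\int_0^T\mathbb E[(\operatorname{div}_UY)(X_\tau)]\,d\tau .
$$

Let $\mathcal O=\{\mu:\|\mathsf e_\mu\|_{L^2(\mu)}<2\epsilon\}$. By Lemma A.1, we can choose $T$ so that the flow of (1.1) maps $\mathcal P_M$ into $\mathcal O$ at time $T$. If $\mu_\tau$ is the flow started at $\mu_x$, synchronous coupling with independent nonlinear processes [20] gives
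$$
\mathbb E|\mu_{X_\tau}(\phi)-\mu_\tau(\phi)|^2\le C'/N,\qquad\tau\le T,
$$
for each test function $\phi$, uniformly in $x$. So whenever $\mu_\tau\in\mathcal O$, the point $X_\tau$ lies in the support of $Y$ with probability at most $C'/N$.

This gives $|Y_T|\le C'N^{-1/2}$ when $|x|^2\le MN$. It also gives property 3. Indeed, $|\operatorname{div}_UY|\le C'N$ and $|\nabla\operatorname{div}_UY|\le C'\sqrt N$, and a flow started near $\pi_j$ stays in $\mathcal O$ until time $T$.

Finally, let $\Omega$ be the sum of $\Omega'$ and the matrix of $\mathsf k$. Let $\mathcal R$ collect $Y_T$, the lift of $\mathsf e^1$ and the blockwise $O'(1/N)$ errors. ∎

**Proposition A.6.** Fix $\epsilon>0$, and take $\Lambda$ and $Z$ from Proposition A.5 with $M$ a sufficiently large constant. Let
$$
\sigma'\propto\sigma\exp\big(h^2(N\Lambda(\mu_x)+Z)\big).
$$
Then $|\log d\sigma'/d\sigma|\le C'Nh^2$. As $N\to\infty$ and $h\to0$, the following hold.

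1. Eventually, $\sigma'(|\log d\rho/d\sigma'-\ell|>C\epsilon Nh^2)\le e^{-3N}$ for some $\ell$.
2. $\sigma'(\mathsf A_j)\ge e^{-o(N)}$ for $j\in\mathcal M$, and the complement of these sets has mass at most $e^{-cN}$.
3. Formula (3.2) holds with $\sigma'$ in place of $\rho$.

*Proof.* The density bound is immediate. In Lemma A.3, let $\mathsf g$ list, after rescaling, the test functions that occur in $Q$, in $\Lambda$ and in the neighbourhoods of Proposition A.5(3). Then $\|E\|_{C^2}\le C'h$, and $|Z|+|\nabla Z|^2\le C'D$ for small $h$. So $\sigma'$ is admissible for small $h$, with constants independent of $\epsilon$.

*Part 1.* Put $w=h^2(\sigma')^{-1}\nabla\cdot(\sigma'\Omega)$. Antisymmetry gives $\nabla\cdot(\sigma'w)=0$. Moreover,
$$
w=h^2\operatorname{div}_U\Omega+O'(h^3\langle x\rangle)=O'(h^2\langle x\rangle).
$$
Relative to $\sigma'$, the equation of Lemma A.2 takes the form (A.5) with drift
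$$
b'=b-h^2\nabla(N\Lambda+Z)-A^{-1}w=h^2\mathcal R+O'(h^3\langle x\rangle).
$$
Take $r=C_0\sqrt N$ with $C_0\ge2$, and $\beta=12\epsilon h^2\sqrt N$. On $\{|x|^2\le MN\}$ we eventually have $\Xi\le1$. Elsewhere $\Xi\le C'\langle x\rangle^2$. Since $\sigma'(e^{|x|^2/8})\le e^{CN}$, a large $M$, chosen independently of $\epsilon$, ensures the hypothesis of Proposition A.4. That proposition gives part 1.

*Part 2.* For the law proportional to $e^{-U}$, this follows from the Laplace principle for $m(x)$. The log-density of $\sigma'$ relative to that law is $O'(h\langle x\rangle^2)$. Cauchy–Schwarz transfers both estimates.

*Part 3.* With $P_j$ and $R_j$ from Lemma A.3,
$$
\int_{\mathsf A_j}e^{-U-hQ+h^2(N\Lambda+Z)}\,dx=e^{-N\tilde f_j}\,P_j[e^{R_j}1_{\mathsf A_j}],
$$
where $\tilde f_j$ is the critical value of the perturbed free energy. We have $Q=N\mathcal Q(\mu_x)+O(1)$, and the remainder is a cylinder function. Differentiating the critical value in the perturbation parameters gives
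$$
\tilde f_j=f_j(h)-h^2\Theta_j+O'(h^3+h/N).
$$
By the central limit theorem, $R_j$ converges in law under $P_j$ to $-\frac12(\lambda_j-1)\zeta^2$, with $\zeta$ standard normal. It remains to prove uniform integrability, which gives $P_j[e^{R_j}1_{\mathsf A_j}]\to\lambda_j^{-1/2}$.

Let $\chi=1$ on $[m_j-\vartheta,m_j+\vartheta]$, with support in $[m_j-2\vartheta,m_j+2\vartheta]$. Apply (c) to $\phi=\chi(m(x))e^{\theta D_j/2}$, noting that $D_j\le CD$ on its support. For small fixed $\theta>0$, the gradient of the exponential is absorbed using (b). The gradient of the cutoff contributes at most $\sigma'(\mathsf A_j)$, by part 2. Thus
$$
\sigma'(D_j\phi^2)\le C\sigma'(\phi^2)+C\sigma'(\mathsf A_j).
$$
Splitting according to whether $D_j\le2C$ gives $\sigma'(e^{\theta D_j}1_{\mathsf A_j})\le C\sigma'(\mathsf A_j)$. Since $|R_j|\le CD_j$, there is $\delta>0$ such that
$$
P_j[e^{(1+\delta)R_j}1_{\mathsf A_j}]\le CP_j[e^{R_j}1_{\mathsf A_j}]\le CP_j[e^{(1+\delta)R_j}1_{\mathsf A_j}]^{1/(1+\delta)}.
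$$
The left side is therefore bounded. ∎

### A.7 The Plug-in Chain

**Lemma A.7.** For bounded continuous $\varphi$, as $N\to\infty$ and $h\to0$,
$$
\bar\rho(\varphi)-\sum_{j\in\mathcal M}\rho(\mathsf A_j)\pi_j(\varphi)\to0.
$$

*Proof.* Run the pair in stationarity. Both $\mathbb E|\bar X_0|^2$ and $\mathbb E|X_0|^2/N$ are bounded. Theorem 3.2 holds for every small $\vartheta$, so the distance from $m(X_0)$ to $\{m_j:j\in\mathcal M\}$ tends to zero in probability.

Let $\chi_k=\chi(m(X_k))$, with $\chi$ the cutoff around $m_j$ used above. Along the interpolation of one step, $\chi'(m)$ and $\chi''(m)$ tend to zero in probability. Itô's formula then gives
$$
\mathbb E\big|\mathbb E[\chi_1-\chi_0\mid X_0]\big|=o(h).
$$
Given the state at time $0$, the variables $X_1$ and $\bar X_1$ are independent. Hence, for $\psi\in C_c^\infty$,
$$
0=\mathbb E[\chi_1\psi(\bar X_1)-\chi_0\psi(\bar X_0)]=h\,\mathbb E[\chi_0L_j\psi(\bar X_0)]+o(h).
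$$
Every weak limit $\nu$ of the tight measures $\mathbb E[\chi_0\delta_{\bar X_0}]$ thus satisfies $\nu(L_j\psi)=0$. By Echeverría's theorem [14, Theorem 4.9.17], such a measure is invariant for the diffusion generated by $L_j$, so it is a multiple of $\pi_j$. Its mass is the limit of $\rho(\mathsf A_j)$. Summing over $j\in\mathcal M$ finishes the proof. ∎
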